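# Beyond the Inner Product: When Private Statistics of a Joined Database Imply Oblivious Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two parties hold different records about the same $n$ individuals. They wish to estimate a statistic of the joined table while keeping their records computationally differentially private (CDP). Oblivious transfer (OT) lets them match a trusted curator. Haitner, Mazor, Silbak, Tsfadia and Yan [CRYPTO '25] proved that OT is necessary for estimating the inner product to within $O(n^{1/6})$, and asked what happens for other functionalities.

We give an accuracy threshold for *every* statistic of the joined table. We assume that the records are independent and efficiently samplable, and that the join is interactive: every function of a joined record is a constant relative distance away from all sums of two local terms. The range of the statistic, the inverse of its variance $\sigma^2$, and $1/\varepsilon$ must be polynomially bounded.

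For $\varepsilon$ below a constant, any $(\varepsilon,\varepsilon^2)$-CDP protocol with mean squared error at most $c\,\sigma^2/n^{C\varepsilon^2}$ implies OT, where the constants depend only on the join. A constant estimate has error $\sigma^2$, so the threshold is tight up to the factor $n^{C\varepsilon^2}/c$. For statistics of bounded mean dimension, such as constant-degree polynomials, we obtain a threshold that is tight up to a constant factor, for every constant $\varepsilon$ and small constant $\delta$. For a uniformly random XOR-shared database, explaining even a $C\varepsilon^2\log n$ fraction of the variance implies OT.

**Keywords:** differential privacy; two-party computation; oblivious transfer

## 1 Introduction

Differential privacy [DMNS06] limits how much a single record can affect what an observer sees.

**Definition 1.1 (Differential privacy).** A randomized map $\mathsf M$ is $(\varepsilon,\delta)$-differentially private if every test $\mathsf D$ and all databases $x,x'$ that differ in one record satisfy
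$$\Pr[\mathsf D(\mathsf M(x))=1]\le e^{\varepsilon}\Pr[\mathsf D(\mathsf M(x'))=1]+\delta .$$

When the data is divided between two parties, each party's view must be private with respect to the other's records. This can be costly. A curator estimates the inner product of two $n$-bit vectors with constant error, whereas two parties incur error about $\sqrt n$ [MMPRTV10, HMST22]. The cost disappears under *computational* differential privacy (CDP), which considers only efficient tests [BNO08, MPRV09]. Given oblivious transfer (OT), the parties can evaluate the curator's mechanism securely.

Much less is known about whether OT is needed. It is needed for non-trivial protocols for the XOR of two bits [GKMPS16, HMSS19]. For large databases, Haitner, Mazor, Silbak and Tsfadia [HMST22] derived key agreement from any non-trivial inner-product protocol. Haitner, Mazor, Silbak, Tsfadia and Yan [HMSTY25] derived OT when the error is $O(n^{1/6})$.

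Both reductions split the inner product into two sums, one for each party. A general statistic has no such splitting, and [HMSTY25] identify the extension to other functionalities as the main remaining challenge (see also [Vad17, Open Problem 10.3]).

**Question 1.2.** For which functionalities, and at what accuracy, does a CDP protocol require OT?

### 1.1 Our Results

We study Question 1.2 for statistics of a joined table. Party $\mathsf A$ holds $x\in\mathcal X^n$ and party $\mathsf B$ holds $y\in\mathcal Y^n$. A *join* $J:\mathcal X\times\mathcal Y\to\mathcal D$ merges the two records in each row. A *statistic* is a real function of the form
$$f(x,y)=g\big(J(x_1,y_1),\dots,J(x_n,y_n)\big).$$
Accuracy is measured on independent records $X_i\sim\mu_{\mathsf A}$ and $Y_i\sim\mu_{\mathsf B}$. The *mean squared error* (MSE) of a protocol is $\mathbb E[(Z-f(X,Y))^2]$, where $Z$ is the output of $\mathsf B$. Party $\mathsf A$ needs no output.

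The thresholds depend on three parameters.

- The *variance* is $\sigma^2=\operatorname{Var}f(X,Y)$. It is the MSE of the constant estimate $\mathbb Ef$.
- The *mean dimension* [Owe03] is $d=\sigma^{-2}\sum_i\mathbb E\operatorname{Var}(f\mid\text{all rows but }i)$. It always lies in $[1,n]$. It is at most $k$ if $f$ is a sum of terms that depend on $k$ rows each.
- The *interaction* of the join is the largest $\theta\in[0,1]$ such that, for $D_1=J(X_1,Y_1)$ and all real functions $\phi,u,v$,
$$\mathbb E\big[(\phi(D_1)-u(X_1)-v(Y_1))^2\big]\ge\theta\cdot\operatorname{Var}\phi(D_1).$$

On uniform records, XOR, addition in any finite group, and equality have $\theta=1$. AND and OR have $\theta=1/3$. The setting thus includes statistics of a secret-shared database, and of the intersection, union or symmetric difference of two sets.

**Standing assumptions.** All objects may depend on $n$, which is also the security parameter. The distributions $\mu_{\mathsf A},\mu_{\mathsf B}$ are efficiently samplable, and $\varepsilon$ is efficiently computable. The quantities $\max|f|$, $1/\sigma$ and $1/\varepsilon$ are at most $\mathrm{poly}(n)$. Protocols are efficient, privacy holds against non-uniform semi-honest adversaries, and hypotheses hold for all large $n$. We do not require $J$ or $g$ to be efficiently computable.

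**Theorem 1.3 (Main result).** There is a universal constant $C$ such that the following holds for every join and every statistic. If $C\varepsilon^2\le\theta$, then an $(\varepsilon,\varepsilon^2)$-CDP protocol with
$$\mathrm{MSE}\le\frac{\theta\,\sigma^2}{32\,d^{\,C\varepsilon^2/\theta}}$$
implies OT.

For constant $\theta$, the threshold for OT is therefore the variance, up to a factor $O(n^{C\varepsilon^2/\theta})$. This factor is $n^{o(1)}$ when $\varepsilon=o(1)$, and it is constant when $\varepsilon=O(1/\sqrt{\log n})$.

Some interaction is necessary. If a fixed finite join has $\theta=0$, then $\phi(D_1)=u(X_1)+v(Y_1)$ for a non-constant $\phi$. The statistic $\sum_i\phi(D_i)$ has variance $\Theta(n)$. Yet $\mathsf A$ can send her part of it with Laplace noise, which gives MSE $O(1/\varepsilon^2)$ without cryptography.

The second theorem allows any constant $\varepsilon$, with a worse dependence on $d$.

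**Theorem 1.4 (Any constant $\varepsilon$).** There is a universal $\delta_0>0$ such that for all constants $\varepsilon,\theta>0$ there is a constant $K$ with the following property. For every join of interaction at least $\theta$ and every statistic, an $(\varepsilon,\delta_0)$-CDP protocol with $\mathrm{MSE}\le\sigma^2/(2d)^K$ implies OT.

This is tight up to a constant factor whenever $d=O(1)$. Examples are the inner product, the number of triangles common to two graphs, and the number of distinct values among $n$ XOR-shared strings of length $\lceil\log_2 n\rceil$.

For secret-shared data, even a weak correlation with the statistic suffices.

**Theorem 1.5 (Secret-shared data).** There is a universal constant $C$ such that, for every join with $\theta=1$ and every statistic, an $(\varepsilon,\varepsilon^2)$-CDP protocol with
$$\mathrm{MSE}\le\big(1-C\varepsilon^2(1+\ln d)\big)\,\sigma^2$$
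implies OT.

Randomized response estimates the inner product with MSE $(1-\tanh^2(\varepsilon/2))\sigma^2$. So the factor $\varepsilon^2$ cannot be improved.

For low-sensitivity statistics we obtain an equivalence.

**Corollary 1.6.** Let $\theta,\gamma>0$ be constants. Let $f$ be an efficiently computable, integer-valued statistic of sensitivity one, over a join of interaction at least $\theta$, with $\sigma^2\ge n^{\gamma}$. For every small enough constant $\varepsilon$, the following are equivalent.

1. OT exists.
2. $f$ has an $(\varepsilon,\mathrm{neg}(n))$-CDP protocol with MSE $O(1/\varepsilon^2)$.
3. $f$ has an $(\varepsilon,\varepsilon^2)$-CDP protocol with MSE at most $n^{-\gamma/2}\sigma^2$.

**Comparison with [HMSTY25].** That work treats one linear statistic. Ours treats arbitrary statistics, and for the inner product it moves the threshold from $n^{1/6}$ to root mean squared error $\Theta(\sqrt n)$. It does not subsume their theorem. They allow $\varepsilon$ to grow as $\log^{0.9}n$, and they allow arbitrary errors with probability $0.001$. Their security reduction is also uniform. Our OT protocol is uniform, but we analyze it only in the non-uniform model. Our constants are large and are not optimized.

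### 1.2 Open Questions

We do not know whether the dependence on $d$ is necessary. Is the threshold $\Theta(\sigma^2)$ for every statistic and all constants $\varepsilon,\theta$?

We also do not characterize all two-party functionalities. Theorem 5.1 gives a sufficient condition for OT that applies to any protocol, but it detects only interactions between records in the same row. Finally, we do not determine the threshold for worst-case accuracy.

### 1.3 Paper Organization

Section 2 outlines the proof and Section 3 surveys related work. Section 4 contains the definitions. Section 5 derives the results from two lemmas, which are proved in Sections 6 and 7. The appendices construct a weak erasure channel and prove two auxiliary propositions.

## 2 Proof Overview

We show that an accurate protocol for any statistic contains a faint weighted inner product. We isolate that inner product and turn it into OT.

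### 2.1 Finding an Inner Product

Keep each row *live* with probability $p$, and make all other rows public. Let $V(p)$ be the expected remaining variance of $f$, so that $V(1)=\sigma^2$ and $V(p)\le pd\sigma^2$.

The part of the restricted statistic that is a sum over single live rows has weight exactly $pV'(p)$. At least a $\theta$ fraction of this weight comes from products of a function of $x_i$ with a function of $y_i$. These products form a weighted inner product, whose share of the remaining variance is about $\theta\cdot pV'(p)/V(p)$.

The ratio $pV'/V$ is the slope of $V$ on a log-log plot. If the share were $O(\varepsilon^2)$ at every scale, then $V$ would decay no faster than $p^{O(\varepsilon^2/\theta)}$. This contradicts $V(p)\le pd\sigma^2$. So at some scale the share is a large multiple of $\varepsilon^2$. The factor $d^{O(\varepsilon^2/\theta)}$ in Theorem 1.3 is the variance that may be lost before this scale is reached.

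### 2.2 Isolating the Inner Product

For each live row the parties publish two candidates for each record, and select between them with secret bits $a_i,b_i$. They run the protocol many times on the same bits, each time multiplied by fresh public signs. The two parties' signs have a small correlation $\tau$.

Averaging over the signs kills every Fourier term that does not treat the two parties alike. It multiplies a surviving term on $j$ rows by $\tau^j$. The leading non-constant term is thus $\tau\sum_iw_ia_ib_i$.

If the inner product has share $\lambda$, then $k=O(1/\lambda)$ executions estimate it accurately. The privacy loss is about $\varepsilon\sqrt k$, which is small when $\lambda\gg\varepsilon^2$.

### 2.3 From the Inner Product to OT

Each party now flips a small secret random subset of its bits and publishes the result. This gives the parties additive shares of $\sum w_ia_ib_i$ over the indices that *both* flipped. We prove that this sum looks to each party like a Gaussian independent of its view. Shares of such a Gaussian give a weak erasure channel, and hence OT [Wul09].

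The security proof builds on the prediction lemma of [HMSTY25]. By Bessel's inequality, $\mathsf A$'s flip at index $i$ typically has little effect on her test when the published value of $b_i$ is correct. By privacy, it must also have little effect when that value is wrong, or else the size of the effect would reveal $b_i$. Stein's method turns these bounds on single indices into a statement about the distribution of the sum.

## 3 Related Works

**Two-party differential privacy.** McGregor et al. [MMPRTV10] proved information-theoretic lower bounds for the inner product and related privacy to communication. Chen et al. [CGKM21] gave a function with nearly linear error under approximate privacy. Alabi and Khabiboulline [AK26] bypass the inner-product bound in a quantum model with message-preserving parties.

**Assumptions for CDP.** Functions of two bits are studied in [GMPS13, GKMPS16, HNOSS20, HMSS19]. Black-box separations of accurate inner-product protocols from random oracles and from key agreement appear in [HOZ16, ACLT23]. The closest works are [HMST22, HMSTY25]. We follow them in deriving shares from a private inner product. From [HMSTY25] we also take the use of secretly placed noise and the route through weak erasure channels.

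**Techniques.** Random restrictions are a standard way to move Fourier weight to low levels [LMN93]. Fourier bounds for protocols on XOR-shared inputs were studied under communication constraints in [GSTW23]. Proposition 4.2 is a computational variant of advanced composition [DRV10]. The identity behind Protocol 7.1 is the one used in Beaver's multiplication [Bea91]. Obtaining erasures by selecting ambiguous outputs of a noisy channel goes back to [CK88].

## 4 Preliminaries

For a random variable $Z$ we write $\|Z\|^2=\mathbb E[Z^2]$. The letter $G$ denotes a standard Gaussian independent of everything else. Products of sign vectors are coordinatewise. OT means semi-honest, computationally secure OT.

### 4.1 Computational Differential Privacy

A collection of pairs $(P^0,P^1)$ of distributions is *$(\varepsilon,\delta)$-indistinguishable* if the following holds for every polynomial $s$ and all large $n$. For every pair in the collection, every randomized circuit $\mathsf D$ of size $s(n)$, and $c\in\{0,1\}$,
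$$\Pr[\mathsf D(P^c)=1]\le e^\varepsilon\Pr[\mathsf D(P^{1-c})=1]+\delta .$$

**Definition 4.1 (CDP).** A protocol is $(\varepsilon,\delta)$-CDP if the views of $\mathsf A$ on inputs $(x,y)$ and $(x,y')$ are $(\varepsilon,\delta)$-indistinguishable, over all $x$ and all $y,y'$ that differ in at most one record, and the same holds with the roles exchanged.

The next proposition is proved in Appendix B.

**Proposition 4.2 (Composition).** Let $k\le\mathrm{poly}(n)$ and $\varepsilon\le1$. Let $(P^0_j,P^1_j)_{j\le k}$ be $(\varepsilon,\delta)$-indistinguishable and samplable by polynomial-size circuits. Then $\prod_jP_j^0$ and $\prod_jP_j^1$ are $(0,\ \varepsilon\sqrt k+2k\delta+o(1))$-indistinguishable.

### 4.2 Orthogonal Decomposition

Let $Z$ be a real random variable jointly distributed with $(X,Y)$. The Efron–Stein decomposition [ES81] of $\mathbb E[Z\mid X,Y]$ gives an orthogonal sum
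$$Z=Z_*+\sum_{S,T\subseteq[n]}Z_{S,T},\qquad Z_*=Z-\mathbb E[Z\mid X,Y].$$
Here $Z_{S,T}$ depends only on $(X_S,Y_T)$ and has mean zero in each of these variables. Let $L\subseteq[n]$ contain each index independently with probability $p\in(0,1]$. Define
$$V_Z(p)=\|Z_*\|^2+\sum_{S,T}\Pr\big[|L\cap(S\cup T)|\ge1\big]\,\|Z_{S,T}\|^2,$$
$$H_Z(p)=\|Z_*\|^2+\sum_{S,T}\Pr\big[|L\cap(S\cup T)|\ge2\big]\,\|Z_{S,T}\|^2,$$
$$I_Z(p)=\frac p4\sum_{S\cap T\ne\emptyset}|S\cap T|\Big(1-\frac{3p}4\Big)^{|S\cap T|-1}\Big(1-\frac p2\Big)^{|S\triangle T|}\|Z_{S,T}\|^2 .$$

The quantity $V_Z(p)$ is the expected variance of $Z$ given $L$ and the rows outside $L$. The quantity $H_Z(p)$ is the part of this variance that sums over single live rows cannot explain. Claim 6.1 shows that $I_Z(p)$ is the weight of an embedded inner product.

Each $\Phi\in\{V,H,I\}$ is a quadratic form with coefficients in $[0,1]$. Hence
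$$\Phi_Z\le\|Z\|^2\qquad\text{and}\qquad\Phi_{Z+Z'}\le2\Phi_Z+2\Phi_{Z'}.\tag{1}$$
The functions $V_Z,H_Z$ are nondecreasing in $p$, and $I_Z(p)/p$ is nonincreasing. Comparing or integrating coefficients gives
$$I_Z\le V_Z,\qquad I_Z(p)\le pn\|Z\|^2,\qquad\int_0^1I_Z(p)\,\frac{\mathrm dp}p\le\frac{\|Z\|^2}3.\tag{2}$$
For a statistic $f$ we have $d\sigma^2=\sum_{S,T}|S\cup T|\,\|f_{S,T}\|^2$, and
$$V_f(1)=\sigma^2,\qquad p\sigma^2\le V_f(p)\le pd\sigma^2,\qquad H_f(p)=V_f(p)-pV_f'(p).\tag{3}$$

The join enters the proof only through the following proposition, proved in Appendix B.

**Proposition 4.3.** Every statistic $f$ over a join of interaction at least $\theta$ satisfies $I_f(p)\ge\frac\theta4\,pV_f'(p)$. If $\theta=1$, then $f_{S,T}=0$ whenever $S\ne T$.

We also use two standard facts.

**Fact 4.4 (Bessel).** If $\Phi$ is a function of independent variables $\pi_1,\dots,\pi_N$, then $\sum_i\operatorname{Var}\mathbb E[\Phi\mid\pi_i]\le\operatorname{Var}\Phi$.

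**Fact 4.5 (Stein's equation, [CGS11, Lemma 2.4]).** For every $1$-Lipschitz $h:\mathbb R\to\mathbb R$ there is a function $\psi$ with
$$\psi'(z)-z\psi(z)=h(z)-\mathbb Eh(G)$$
such that $|\psi|\le2$, $|\psi'|\le1$, and $\psi'$ is $2$-Lipschitz.

### 4.3 Channels

A *channel* is an efficient two-party protocol without private inputs. The real outputs of our channels are rational multiples of one public square root, so the parties can round them exactly.

**Definition 4.6 (Weighted inner product, WIP).** In an $(\varepsilon,\delta,\eta)$-WIP channel, both parties output a vector $w\in\mathbb R^N$ with $\|w\|_2=1$ and $\|w\|_\infty\le\eta$. In addition, $\mathsf A$ outputs $(a,s_{\mathsf A})$ and $\mathsf B$ outputs $(b,s_{\mathsf B})$, both in $\{\pm1\}^N\times\mathbb R$. We require:

- *Uniformity.* The pair $(a,b)$ is uniform and independent of $w$.
- *Accuracy.* $\Pr\big[|s_{\mathsf A}+s_{\mathsf B}-\sum_iw_ia_ib_i|>\eta\big]\le\eta$.
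- *Privacy.* Over all $i$ and all fixings of $(w,a,b_{-i})$, the views of $\mathsf A$ given $b_i=1$ and given $b_i=-1$ are $(\varepsilon,\delta)$-indistinguishable. The same holds with the roles exchanged.

**Definition 4.7 (Gaussian shares, GS).** In a $\xi$-GS channel the parties output reals $o_{\mathsf A},o_{\mathsf B}$. Let $U$ be the view of either party, let $F$ be a polynomial-size circuit family with one-bit output, and let $h:\mathbb R\to[0,1]$ be a fixed $\Lambda$-Lipschitz function with $\Lambda\ge1$. We require that for all large $n$,
$$\Big|\mathbb E\big[F(U)\,\big(h(o_{\mathsf A}+o_{\mathsf B})-\mathbb Eh(G)\big)\big]\Big|\le\Lambda\xi .$$

**Definition 4.8 (Weak erasure channel, WEC).** In an $(\alpha,p,q)$-WEC the outputs are $O_{\mathsf A}\in\{0,1\}$ and $O_{\mathsf B}\in\{0,1,\bot\}$. For all large $n$:

- $\Pr[O_{\mathsf B}=\bot]=1/2$ and $\Pr[O_{\mathsf A}\ne O_{\mathsf B}\mid O_{\mathsf B}\neq\bot]\le\alpha$.
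- The views of $\mathsf A$ given $O_{\mathsf B}=\bot$ and given $O_{\mathsf B}\ne\bot$ are $(0,p)$-indistinguishable.
- Given $O_{\mathsf B}=\bot$, no polynomial-size circuit predicts $O_{\mathsf A}$ from the view of $\mathsf B$ with probability above $(1+q)/2$.

**Theorem 4.9 ([Wul07, Wul09]; see also [HMSTY25]).** An $(\alpha,p,q)$-WEC with constant parameters satisfying $q<1$ and $44(\alpha+p)\le1-q$ implies OT, by a black-box reduction.

The next lemma is proved in Appendix A.

**Lemma 4.10.** There is a universal $\xi_0\in(0,1)$ such that a $\xi_0$-GS channel implies a $(0.002,\,0.002,\,1/3)$-WEC.

## 5 Oblivious Transfer from CDP Statistics

All our results follow from a criterion that mentions no functionality.

**Theorem 5.1.** There are universal constants $C_0,\delta_0>0$, and for each constant $\varepsilon$ a constant $C_1\ge1$, with the following property. Let $\Pi$ be an efficient protocol in which $\mathsf B$'s output $Z$ is polynomially bounded, and let $\rho$ be an inverse polynomial. Then OT exists in each of these cases:

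1. $\Pi$ is $(\varepsilon,\varepsilon^2)$-CDP, and for every large $n$ some $p$ satisfies $I_Z(p)\ge C_0\,\varepsilon^2\,V_Z(p)+\rho$.
2. $\varepsilon$ is constant, $\Pi$ is $(\varepsilon,\delta_0)$-CDP, and for every large $n$ some $p$ satisfies $I_Z(p)\ge C_1H_Z(p)+\rho$.

The proof uses two lemmas.

**Lemma 5.2.** For all constants $\delta,\eta\in(0,1)$ there is a constant $C^*\ge1$ such that the following holds for $\Pi,Z,\rho$ as above.

1. If $\Pi$ is $(\varepsilon,\varepsilon^2)$-CDP and $I_Z(p)\ge C^*\varepsilon^2V_Z(p)+\rho$ for some $p=p(n)$, then a $(0,\delta,\eta)$-WIP channel exists.
2. If $\Pi$ is $(\varepsilon,\delta)$-CDP and $I_Z(p)\ge C^*H_Z(p)+\rho$ for some $p=p(n)$, then an $(\varepsilon,\delta,\eta)$-WIP channel exists.

**Lemma 5.3.** Let $\varepsilon\ge0$ and $\delta,\eta>0$ be constants, and let $\gamma\le1/2$ be a constant power of two. An $(\varepsilon,\delta,\eta)$-WIP channel implies a $\xi$-GS channel with
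$$\xi=12e^\varepsilon\sqrt\gamma+12\sqrt\delta+4\eta/\gamma .$$

*Proof of Theorem 5.1.* Let $\varepsilon'=0$ in case 1 and $\varepsilon'=\varepsilon$ in case 2. Set $\delta_0=(\xi_0/36)^2$. Choose a power of two $\gamma\le\delta_0e^{-2\varepsilon'}$, and set $\eta=\xi_0\gamma/12$.

Let $C_0$ (respectively, $C_1$) be the constant of Lemma 5.2 for $(\delta_0,\eta)$. That lemma gives an $(\varepsilon',\delta_0,\eta)$-WIP channel, and Lemma 5.3 turns it into a $\xi_0$-GS channel. Since $44\cdot0.004\le2/3$, Lemma 4.10 and Theorem 4.9 give OT. ∎

In the rest of this section, $Z$ is the output of a protocol for $f$. We clip $Z$ to a polynomially bounded interval containing the range of $f$, which does not increase the error. Write $E=f-Z$ and $\ell^2=\|E\|^2$.

### 5.1 Arbitrary Statistics

*Proof of Theorem 1.3.* Let $C=32C_0$ and $\lambda=16C_0\varepsilon^2/\theta$, so that $2\lambda=C\varepsilon^2/\theta\le1$. Fix an inverse polynomial $\rho<\theta\sigma^2/(512n^2)$. One exists because $\theta\ge C\varepsilon^2$.

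Suppose that the condition in case 1 of Theorem 5.1 fails for some large $n$. That is, $I_Z(p)<C_0\varepsilon^2V_Z(p)+\rho$ for all $p$. Put $W(p)=V_f(p)+\ell^2$. By (1), $V_Z\le2W$. By Proposition 4.3 and (1),
$$pW'(p)\le\frac4\theta I_f(p)\le\frac8\theta\big(I_Z(p)+I_E(p)\big)\le\lambda W(p)+\frac8\theta\big(\rho+I_E(p)\big).$$
Let $p_0=(4d)^{-2}$. For $p\ge p_0$ it follows that
$$\big(p^{-\lambda}W(p)\big)'\le p_0^{-\lambda}\cdot\frac8\theta\cdot\frac{\rho+I_E(p)}p .$$
Integrating over $[p_0,1]$ and using (2) and (3),
$$\sigma^2\le W(1)\le p_0^{-\lambda}\Big(p_0d\sigma^2+\ell^2+\frac{8\ell^2}{3\theta}+\frac{8\rho}\theta\ln\frac1{p_0}\Big).$$
Since $\lambda\le1/2$, we have $p_0^{1-\lambda}d\le1/4$ and $p_0^{-\lambda}\le4d^{2\lambda}\le4n$. Also $\ln(1/p_0)\le4n$. Therefore
$$\sigma^2\le\frac{\sigma^2}4+\frac{16\,d^{2\lambda}\ell^2}\theta+\frac{128\,n^2\rho}\theta<\frac{\sigma^2}4+\frac{\sigma^2}2+\frac{\sigma^2}4 ,$$
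a contradiction. ∎

*Proof of Corollary 1.6.* Secure evaluation of the discrete Laplace mechanism shows that item 1 implies item 2 [BNO08, MPRV09]. Item 2 implies item 3 because $n^{-\gamma/2}\sigma^2\to\infty$. Item 3 implies item 1 by Theorem 1.3, once $C\varepsilon^2/\theta\le\min\{1,\gamma/4\}$. ∎

### 5.2 Any Constant $\varepsilon$

*Proof of Theorem 1.4.* Let $\lambda=\theta/(100C_1)$, $p_0=(2d)^{-1/\lambda}$ and $K=1/\lambda+\log_2(1/\lambda)$. The accuracy assumption gives $\ell^2\le\lambda p_0\sigma^2$.

Some $p\in[p_0,1]$ satisfies $pV_f'(p)\ge(1-\lambda)V_f(p)$. Otherwise, integrating $(\ln V_f)'$ and using (3) would give
$$\sigma^2\le p_0^{-(1-\lambda)}V_f(p_0)\le p_0^\lambda d\sigma^2=\sigma^2/2 .$$

Fix such a $p$ and write $v=V_f(p)$. By (3), $H_f(p)\le\lambda v$ and $v\ge p_0\sigma^2$, so $\ell^2\le\lambda v$. By (1) and Proposition 4.3,
$$H_Z(p)\le4\lambda v,\qquad I_Z(p)\ge\tfrac12I_f(p)-\ell^2\ge\tfrac\theta8(1-\lambda)v-\lambda v\ge\tfrac\theta{10}v .$$
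Hence $I_Z(p)-C_1H_Z(p)\ge\theta p_0\sigma^2/20$. This is at least an inverse polynomial, because $d\le n$ and $\lambda$ is constant. Case 2 of Theorem 5.1 applies. ∎

### 5.3 Secret-Shared Data

*Proof of Theorem 1.5.* Let $C=48C_0$ and $r=C\varepsilon^2(1+\ln d)$. For $k\ge1$ define
$$t_k=\int_0^1\min\{1,pd\}\,k(1-p)^{k-1}\,\mathrm dp .$$
The density $k(1-p)^{k-1}$ puts mass at least $1/2$ on $p\ge1/(2k)$. Hence $1/t_k\le2+4k/d$, and
$$\sum_{S\ne\emptyset}\|f_{S,S}\|^2/t_{|S|}\le6\sigma^2 .$$
By definition, $I_Z(p)\ge\frac p4\sum_{S\neq\emptyset}|S|(1-p)^{|S|-1}\|Z_{S,S}\|^2$. So
$$\sum_{S\ne\emptyset}t_{|S|}\|Z_{S,S}\|^2\le4\int_0^1\min\{1,pd\}\,I_Z(p)\frac{\mathrm dp}p\le4(1+\ln d)\max_pI_Z(p).$$
By Proposition 4.3, $\operatorname{Cov}(Z,f)=\sum_{S\ne\emptyset}\mathbb E[Z_{S,S}f_{S,S}]$. Cauchy–Schwarz now gives
$$\operatorname{Cov}(Z,f)^2\le24\,\sigma^2(1+\ln d)\max_pI_Z(p).$$

On the other hand, $\operatorname{Var}(Z-f)\le(1-r)\sigma^2$ means that $2\operatorname{Cov}(Z,f)\ge r\sigma^2+\operatorname{Var}Z$. Squaring,
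$$\operatorname{Cov}(Z,f)^2\ge\tfrac12r\sigma^2\big(\operatorname{Var}Z+r\sigma^2/2\big).$$
The two bounds give $\max_pI_Z(p)\ge C_0\varepsilon^2(\operatorname{Var}Z+r\sigma^2/2)$. Since $V_Z(p)\le\operatorname{Var}Z$, case 1 of Theorem 5.1 applies. ∎

## 6 WIP from a CDP Protocol (Proof of Lemma 5.2)

Let $B=\mathrm{poly}(n)$ bound $|Z|$, and let $M(x,y)$ be the expected output of $\Pi$ on $(x,y)$. A *public* value is one that $\mathsf A$ samples and sends to $\mathsf B$.

### 6.1 Random Frames

A *$p$-frame* $\omega$ consists of a random set $L$ as in Section 4.2, together with candidate records $x_i^{1},x_i^{-1}\sim\mu_{\mathsf A}$ and $y_i^{1},y_i^{-1}\sim\mu_{\mathsf B}$. These are all independent, except that $x_i^1=x_i^{-1}$ and $y_i^1=y_i^{-1}$ for $i\notin L$.

For $a,b\in\{\pm1\}^n$ write $x^a=(x_i^{a_i})_i$ and $y^b=(y_i^{b_i})_i$. For every fixed $(L,a,b)$, the pair $(x^a,y^b)$ is distributed as $(X,Y)$. Let $M_\omega(a,b)=M(x^a,y^b)$, and for $R\subseteq[n]$ let
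$$c_R=\mathbb E_{a,b}\Big[M_\omega(a,b)\prod_{i\in R}a_ib_i\Big].$$

**Claim 6.1.** We have $\mathbb E_\omega\sum_ic_{\{i\}}^2=I_Z(p)$ and $\mathbb E_\omega\sum_{|R|\ge2}c_R^2\le I_Z(p/2)$.

*Proof.* Choose orthonormal bases of $L^2(\mu_{\mathsf A})$ and $L^2(\mu_{\mathsf B})$ that contain the constant $1$. Expand $M$ in the product basis. For a basis function $\prod_i\phi_i(x_i)\chi_i(y_i)$, the coefficient $c_R$ is a product of independent factors
$$\frac{\phi_i(x_i^1)\pm\phi_i(x_i^{-1})}2\cdot\frac{\chi_i(y_i^1)\pm\chi_i(y_i^{-1})}2 ,$$
with minus signs exactly when $i\in R$. For a fixed $i$, the factors given by distinct pairs $(\phi_i,\chi_i)$ are orthogonal, whether or not $i\in L$.

For $i\notin R$, the factor has second moment $1$, $1-p/2$ or $1-3p/4$, according to whether zero, one or two of $\phi_i,\chi_i$ are non-constant. For $i\in R$, it has second moment $p/4$ if both are non-constant, and it vanishes otherwise. Thus
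$$\mathbb E_\omega c_R^2=\sum_{S\cap T\supseteq R}\Big(\frac p4\Big)^{|R|}\Big(1-\frac{3p}4\Big)^{|S\cap T|-|R|}\Big(1-\frac p2\Big)^{|S\triangle T|}\|Z_{S,T}\|^2 .$$
Summing over singletons gives the first statement. The binomial theorem gives
$$\mathbb E_\omega\sum_R|R|\,c_R^2=\frac p4\sum_{S\cap T\ne\emptyset}|S\cap T|\Big(1-\frac p2\Big)^{|S\cup T|-1}\|Z_{S,T}\|^2\le2I_Z(p/2),$$
which implies the second. ∎

### 6.2 One Block

> **Protocol 6.2.** Parameters: $p,\tau\in(0,1]$ and integers $k,t$.
>
> 1. Sample a public $p$-frame $\omega$.
> 2. $\mathsf A$ simulates $t$ executions of $\Pi$ by herself, on inputs $(x^{a'},y^{b'})$ with fresh uniform $a',b'$. She publishes the empirical estimates $c,u_i,v_i,w_i$ of the Fourier coefficients of $M_\omega$ at $1,\ a_i,\ b_i,\ a_ib_i$.
> 3. $\mathsf A$ and $\mathsf B$ privately sample uniform $a\in\{\pm1\}^n$ and $b\in\{\pm1\}^n$, respectively.
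> 4. For $j=1,\dots,k$, sample public $\alpha^j,\beta^j\in\{\pm1\}^n$. The pairs $(\alpha_i^j,\beta_i^j)$ are independent, with uniform marginals and $\mathbb E[\alpha_i^j\beta_i^j]=\tau$. Run $\Pi$ on $(x^{a\alpha^j},y^{b\beta^j})$, and let $z_j$ be $\mathsf B$'s output.
> 5. The parties compute
> $$s_{\mathsf A}=-\frac1{k\tau}\sum_j\langle u,a\alpha^j\rangle,\qquad s_{\mathsf B}=\frac1{k\tau}\sum_j\big(z_j-c-\langle v,b\beta^j\rangle\big).$$

Let $\mathcal E=s_{\mathsf A}+s_{\mathsf B}-\sum_iw_ia_ib_i$. Let $\mathcal E_0$ be its value when the estimates in Step 2 are replaced by the exact coefficients. The estimates are unbiased, bounded by $B$, and have variance at most $B^2/t$. Therefore
$$\mathbb E\,\mathcal E=0,\qquad\|\mathcal E-\mathcal E_0\|\le\frac{(3n+1)B}{\tau\sqrt t},\qquad\mathbb E\|w\|_2^2\ge I_Z(p).\tag{4}$$

**Claim 6.3.** We have $\|\mathcal E_0\|^2\le\tau^2I_Z(p/2)+V_Z(p)/(k\tau^2)$. If $\tau=k=1$, then also $\|\mathcal E_0\|^2\le H_Z(p)$.

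*Proof.* Use the exact coefficients, and put $z_j'=z_j-c-\langle u,a\alpha^j\rangle-\langle v,b\beta^j\rangle$. Given $\omega$, the pair $(a\alpha^j,b\beta^j)$ is uniform. So $z'_j$ is $z_j$ minus its orthogonal projection onto a space containing the constants. The frame determines $L$ and the rows outside $L$, and hence
$$\|z_j'\|^2\le\mathbb E\operatorname{Var}(z_j\mid\omega)\le V_Z(p).$$

The expectation of $\prod_{i\in S}\alpha_i^j\prod_{i\in T}\beta_i^j$ is $\tau^{|S|}$ if $S=T$, and zero otherwise. So given $(\omega,a,b)$, the variables $z_j'/\tau$ are independent with common mean
$$\sum_ic_{\{i\}}a_ib_i+\sum_{|R|\ge2}\tau^{|R|-1}c_R\prod_{i\in R}a_ib_i .$$
By Claim 6.1, the second sum has second moment at most $\tau^2I_Z(p/2)$. The average of the $z'_j/\tau$ equals $s_{\mathsf A}+s_{\mathsf B}$, and its expected conditional variance is at most $V_Z(p)/(k\tau^2)$. This proves the first bound.

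If $\tau=k=1$, then $\alpha^1=\beta^1$. Write $a'=a\alpha^1$ and $b'=b\alpha^1$, so that $a'_ib'_i=a_ib_i$. Given $\omega$, the variable $\mathcal E_0$ is the residual of the best approximation of $z_1$ by a sum of functions of single pairs $(a_i',b_i')$. One such sum is
$$\sum_{|L\cap(S\cup T)|\le1}Z_{S,T}(x^{a'},y^{b'}),$$
and its mean squared error is $H_Z(p)$. ∎

### 6.3 The Channel

**Choosing the scale.** Let $p_1$ satisfy the hypothesis of the lemma. Among the powers of two in $(0,p_1]$, let $p$ maximize $I_Z$, and write $I=I_Z(p)$. The maximum exists by (2). Since $I_Z(p)/p$ is nonincreasing,
$$I\ge I_Z(p_1)/2\ge\rho/2\qquad\text{and}\qquad I_Z(p/2)\le I .$$
By (2), $p\ge\rho/(2nB^2)$. So $p$ belongs to a known list of $O(\log n)$ values. Set $\zeta=\eta^3/8$.

In case 1, $V_Z(p)\le V_Z(p_1)\le2I/(C^*\varepsilon^2)$. Let $\tau$ be a constant power of two with $3\tau^2\le\zeta/4$, and let $k=\lceil1/(C^*\varepsilon^2\tau^4)\rceil$. Claim 6.3 gives $\|\mathcal E_0\|^2\le3\tau^2I\le\zeta I/4$.

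In case 2, take $\tau=k=1$. For $C^*\ge8/\zeta$, Claim 6.3 gives $\|\mathcal E_0\|^2\le H_Z(p_1)\le2I/C^*\le\zeta I/4$.

In both cases, (4) gives $\|\mathcal E\|^2\le\zeta I$ once $t$ is a large enough polynomial.

**Construction.** Run $m$ independent blocks. Concatenate their vectors $a,b,w$ into vectors of length $N=mn$, and add up each party's shares. If $w\neq0$ and $\|w\|_\infty\le\eta\|w\|_2$, divide $w$ and both shares by $\|w\|_2$. Otherwise use $w=(1,\dots,1)/\sqrt N$ and zero shares. We take $m\ge\eta^{-2}$, so the output always satisfies $\|w\|_\infty\le\eta$. Uniformity is immediate.

**Accuracy.** Before normalization, $\|w\|_2^2$ is a sum of $m$ independent, identically distributed variables in $[0,nB^2]$, each with mean at least $I$. By Chebyshev's inequality,
$$\Pr\big[\|w\|_2^2<mI/2\big]\le4nB^2/(mI).$$
Choose the polynomial $m$ so large that this is at most $\eta/4$ and that $B\le\eta\sqrt{mI/2}$. Outside this event, normalization succeeds.

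The block errors are independent and have mean zero, so their sum has second moment at most $m\zeta I$. It exceeds $\eta\sqrt{mI/2}$ in absolute value with probability at most $2\zeta/\eta^2=\eta/4$. Accuracy therefore fails with probability at most $\eta/2$.

The parties need not know $p$ in advance. For each value on the list, $\mathsf A$ simulates the channel by herself and estimates its failure probability to within $\eta/8$. She then announces the best value. The resulting channel fails with probability at most $3\eta/4+\mathrm{neg}(n)\le\eta$.

**Privacy.** Fix an index $i$. Condition on $a$, on $b_{-i}$, and on all coins used for public values and for $\mathsf A$'s simulations. These are independent of $b_i$ and determine $w$. The rest of $\mathsf A$'s view consists of her views in independent executions of $\Pi$. Only $k$ of these depend on $b_i$, and in each of them $b_i$ affects at most one record of $\mathsf B$.

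In case 2 we have $k=1$, so the two views are $(\varepsilon,\delta)$-indistinguishable.

In case 1, the hypothesis and $I_Z\le V_Z$ force $C^*\varepsilon^2\le1$. Hence $\varepsilon\le1$ and $k\varepsilon^2\le2/(C^*\tau^4)$. By Proposition 4.2, the distinguishing advantage is at most
$$\sqrt{k\varepsilon^2}+2k\varepsilon^2+o(1).$$
Since $\tau$ depends only on $\eta$, this is below $\delta$ for a large enough constant $C^*$.

Averaging over the conditioned coins preserves these bounds. The same argument applies to the view of $\mathsf B$. ∎

## 7 Gaussian Shares from WIP (Proof of Lemma 5.3)

Write $\langle a,b\rangle_w=\sum_iw_ia_ib_i$.

> **Protocol 7.1.**
>
> 1. Run the WIP channel.
> 2. $\mathsf A$ and $\mathsf B$ privately sample $r\in\{0,1\}^N$ and $r'\in\{0,1\}^N$, respectively, with independent $\mathrm{Bernoulli}(\gamma)$ entries.
> 3. $\mathsf A$ sends $\tilde a=((-1)^{r_i}a_i)_i$, and $\mathsf B$ sends $\tilde b=((-1)^{r_i'}b_i)_i$.
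> 4. The outputs are
> $$o_{\mathsf A}=\frac{s_{\mathsf A}-\langle a,\tilde b\rangle_w}{4\gamma},\qquad o_{\mathsf B}=\frac{s_{\mathsf B}-\langle\tilde a,b-\tilde b\rangle_w}{4\gamma}.$$

Let $v_i=w_ia_ib_i/\gamma$, and define
$$\nu=\frac{\langle a-\tilde a,b-\tilde b\rangle_w}{4\gamma}=\sum_ir_ir_i'v_i,\qquad\nu_i=\nu-r_ir_i'v_i .$$
By accuracy, $|o_{\mathsf A}+o_{\mathsf B}-\nu|\le\eta/(4\gamma)$ except with probability $\eta$. Replacing $o_{\mathsf A}+o_{\mathsf B}$ by $\nu$ in Definition 4.7 thus changes the expectation by at most $\Lambda\eta/\gamma$.

The variable $\nu$ is symmetric in the two parties, so it suffices to consider $\mathsf A$. Her view is $(U,r,\tilde b)$, where $U$ is her view in Step 1. Let $F=F(U,r,\tilde b)$ be a test, and let $\psi$ be given by Fact 4.5 for $h/\Lambda$. It remains to prove that
$$\big|\mathbb E\big[F\cdot(\nu\psi(\nu)-\psi'(\nu))\big]\big|\le12e^\varepsilon\sqrt\gamma+12\sqrt\delta+2\eta/\gamma+o(1).\tag{5}$$

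### 7.1 Reducing to Single Indices

When $r_ir_i'=1$, Taylor's theorem gives $|\psi(\nu)-\psi(\nu_i)-v_i\psi'(\nu)|\le v_i^2$. We have $\mathbb E\sum_ir_ir_i'|v_i|^3\le\eta/\gamma$. Moreover, $\sum_ir_ir_i'v_i^2$ has mean $1$ and variance at most $\eta^2/\gamma^2$. Expanding $\nu\psi(\nu)=\sum_ir_ir'_iv_i\psi(\nu)$, we conclude that the left side of (5) is at most $|\Gamma|+2\eta/\gamma$, where
$$\Gamma=\sum_i\mathbb E\big[F\,r_ir_i'\,v_i\,\psi(\nu_i)\big].$$

For $c\in\{0,1\}$ and $\beta\in\{\pm1\}$, let $m_i(c,\beta)$ be the expectation of $F\psi(\nu_i)$ over $(r_{-i},r'_{-i})$, when $F$ is given $r_i=c$ and $\tilde b_i=\beta$. This is a function of $(U,b_{-i})$ alone. Both parties flip index $i$ with probability $\gamma^2$, so
$$\Gamma=\gamma\sum_i\mathbb E\big[w_ia_ib_i\,m_i(1,-b_i)\big].\tag{6}$$

Fix $(U,b)$. View $\Phi=F\psi(\nu)$ as a function of the independent pairs $(r_i,r_i')$, and let $\bar\Phi$ be its mean. Since $|\Phi|\le2$, Fact 4.4 shows that for each $s\in\{0,1\}^2$,
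$$\sum_i\big(\mathbb E[\Phi\mid(r_i,r_i')=s]-\bar\Phi\big)^2\le\frac4{\Pr[(r_1,r_1')=s]} .$$
For $s=(0,0),(1,0),(0,1)$, the conditional expectation equals $m_i(0,b_i)$, $m_i(1,b_i)$ and $m_i(0,-b_i)$, respectively. For $s=(1,1)$ it is within $|v_i|$ of $m_i(1,-b_i)$. Taking Euclidean norms over $i$, we obtain
$$\begin{aligned}\|m_i(0,b_i)-\bar\Phi\|_2&\le4,&\qquad\|m_i(1,b_i)-\bar\Phi\|_2&\le3/\sqrt\gamma,\\ \|m_i(0,-b_i)-\bar\Phi\|_2&\le3/\sqrt\gamma,&\|m_i(1,-b_i)-\bar\Phi\|_2&\le3/\gamma .\end{aligned}$$

Let $\Delta_i(\beta)=m_i(1,\beta)-m_i(0,\beta)$ be the effect of $\mathsf A$'s flip when she sees $\tilde b_i=\beta$. Then
$$\|\Delta_i(b_i)\|_2\le7/\sqrt\gamma\qquad\text{and}\qquad\|\Delta_i(-b_i)\|_2\le6/\gamma .\tag{7}$$
Substitute $m_i(1,-b_i)=\bar\Phi+(m_i(0,-b_i)-\bar\Phi)+\Delta_i(-b_i)$ into (6). Using $\mathbb E|\langle a,b\rangle_w|\le1$ and Cauchy–Schwarz,
$$|\Gamma|\le2\gamma+3\sqrt\gamma+\gamma\,\mathbb E\sum_i|w_i|\,|\Delta_i(-b_i)| .\tag{8}$$

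### 7.2 Using Privacy

The second bound in (7) is too weak to make (8) small. Privacy lets us transfer the first bound from $b_i$ to $-b_i$.

Let $\kappa=6/(\gamma\sqrt\delta)$. Fix $(w,a,b_{-i})$ with $w_i\ne0$, and fix $\beta$. Given $U$, a polynomial-size circuit can estimate $\Delta_i(\beta)$ with expected error at most $1/(nN)$. It samples the flips, evaluates $F$, and reads $\psi$ from a table. A table of polynomial size suffices, because $\psi$ is Lipschitz and $|\nu_i|\le N/\gamma$.

Let the circuit accept with probability $\min\{1,|\widehat\Delta|/(\kappa|w_i|)\}$, where $\widehat\Delta$ is its estimate. Apply privacy to compare $b_i=-\beta$ with $b_i=\beta$. Then average over $\beta$, $a$ and $b_{-i}$. Since $b_i$ is uniform, we get for every $w$
$$\mathbb E\min\big\{|\Delta_i(-b_i)|,\ \kappa|w_i|\big\}\le e^\varepsilon\,\mathbb E|\Delta_i(b_i)|+\delta\kappa|w_i|+O\big(1/(nN)\big).$$

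Every real $z$ satisfies $|w_i||z|\le|w_i|\min\{|z|,\kappa|w_i|\}+z^2/\kappa$. Summing over $i$ and using both parts of (7),
$$\mathbb E\sum_i|w_i|\,|\Delta_i(-b_i)|\le\frac{7e^\varepsilon}{\sqrt\gamma}+\delta\kappa+\frac{36}{\gamma^2\kappa}+o(1)=\frac{7e^\varepsilon}{\sqrt\gamma}+\frac{12\sqrt\delta}\gamma+o(1).$$
By (8), $|\Gamma|\le12e^\varepsilon\sqrt\gamma+12\sqrt\delta+o(1)$. This proves (5). The constant slack $\eta/\gamma$ in the lemma absorbs the $o(1)$ term. ∎

## A WEC from Gaussian Shares (Proof of Lemma 4.10)

Let $Q$ be a large constant multiple of $20$. Given an execution of a $\xi$-GS channel, put
$$n_{\mathsf A}=\lfloor Qo_{\mathsf A}\rfloor,\qquad n_{\mathsf B}=\lfloor Qo_{\mathsf B}\rfloor,\qquad\Sigma=n_{\mathsf A}+n_{\mathsf B}.$$

**Claim A.1.** For the view $U$ of either party, $(U,\Sigma)$ and $(U,\lfloor QG\rfloor)$ are $(0,\ O(1/Q)+3Q^5\xi)$-indistinguishable.

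*Proof.* Let $o=o_{\mathsf A}+o_{\mathsf B}$. Let $u\in[0,1)$ be the fractional part of $Q$ times the party's own output. Then $\Sigma=\lfloor Qo-u\rfloor$.

Let $\mathrm{tr}$ be the trapezoid function that vanishes outside $(1/Q,1)$ and equals $1$ on $[2/Q,1-1/Q]$. For integers $|s|\le Q^2$ and $0\le j<Q$, define
$$h_{s,j}(z)=\mathrm{tr}(Qz-j/Q-s).$$
These are at most $3Q^3$ functions, and each is $Q^2$-Lipschitz. If $\lfloor Qu\rfloor=j$ and $h_{s,j}(o)>0$, then $\Sigma=s$.

For a distinguisher $\mathsf D$, let $F_{s,j}(U)=\mathbf 1[\lfloor Qu\rfloor=j]\cdot\mathsf D(U,s)$. By Definition 4.7,
$$\Pr[\mathsf D(U,\Sigma)=1]\ge\sum_{s,j}\mathbb E[F_{s,j}\,h_{s,j}(o)]\ge\sum_{s,j}\mathbb E[F_{s,j}]\,\mathbb Eh_{s,j}(G)-3Q^5\xi .$$
For each $j$, the sequence $(\mathbb Eh_{s,j}(G))_s$ is within $\ell_1$-distance $O(1/Q)$ of the law of $\lfloor QG\rfloor$. Indeed, it arises from that law by shifting $G$ by at most $1/Q$, reducing the mass on a $3/Q$ fraction of each cell, and deleting a tail of mass $O(1/Q)$.

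The right side is therefore at least $\Pr[\mathsf D(U,\lfloor QG\rfloor)=1]-O(1/Q)-3Q^5\xi$. Applying this to $1-\mathsf D$ gives the other direction. ∎

Fix a constant $m$ such that $m$ independent Gaussians all miss $[4.95,5.05)$ with probability at most $0.01$. Choose $Q$, and then $\xi_0$, so that $m$ times the advantage in Claim A.1 is at most $0.001$. Let $P=10Q$.

> **Protocol A.2.**
>
> 1. Run the $\xi_0$-GS channel $m$ times, obtaining $(n_{\mathsf A}^j,n_{\mathsf B}^j)_{j\le m}$.
> 2. $\mathsf A$ sends $n_{\mathsf A}^j\bmod P$ for every $j$, and $\mathsf B$ computes $c_j=n_{\mathsf B}^j+(n_{\mathsf A}^j\bmod P)$. Call $j$ *ambiguous* if $c_j\bmod P\in[4.95Q,5.05Q)$.
> 3. $\mathsf B$ tosses a fair coin.
>    - On heads, he sends a uniform index $j$ and outputs $\lfloor c_j/P+1/2\rfloor\bmod2$.
>    - On tails, he sends a uniform ambiguous index $j$ (a uniform index if none exists) and outputs $\bot$.
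> 4. $\mathsf A$ outputs $\lfloor n_{\mathsf A}^j/P\rfloor\bmod2$.

Erasure occurs with probability exactly $1/2$. Note that $c_j=\Sigma_j-P\lfloor n_{\mathsf A}^j/P\rfloor$.

Fix a party and the value of the coin. That party's final view and both outputs are efficient randomized functions of its $m$ channel views and $\Sigma_1,\dots,\Sigma_m$. By Claim A.1 and a hybrid argument, we may replace the $\Sigma_j$ by independent variables $\lfloor QG_j\rfloor$. This changes each probability below by at most $0.001$. We analyze the modified experiment.

**Agreement.** On heads, the outputs agree whenever $G_j\in[-5,5)$. This fails with probability below $0.001$. Hence $\alpha\le0.002$.

**$\mathsf B$'s privacy.** Whether $j$ is ambiguous depends only on $G_j$. By symmetry, for either value of the coin, the announced index is uniform and independent of the rest of $\mathsf A$'s view. Hence $p\le0.002$.

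**$\mathsf A$'s privacy.** On tails, an ambiguous index exists except with probability $0.01$. Since $\mathsf B$ knows $c_j$, predicting $\mathsf A$'s output amounts to predicting the parity of $\lfloor G_j/10\rfloor$. His view depends on the Gaussians only through their residues modulo $10$.

Let $\varphi$ be the Gaussian density. Given the residue $z\in[4.95,5.05)$, the odds of even parity are
$$\frac{\sum_{k\in\mathbb Z}\varphi(z+20k)}{\sum_{k\in\mathbb Z}\varphi(z-10+20k)} .$$
The ratio of the $k=0$ terms is $e^{50-10z}\in[e^{-1/2},e^{1/2}]$. The other terms change each sum by a factor below $1.001$. So the odds lie in $[1/1.7,\,1.7]$, and any prediction succeeds with probability at most $0.63$.

In the real protocol, the success probability is thus at most $0.63+0.01+0.001<2/3$. Hence $q\le1/3$. ∎

## B Missing Proofs

### B.1 Proving Proposition 4.2

Fix a distinguisher $\mathsf D$. For $t\in[0,1]$ let $P_j^t=(1-t)P_j^0+tP_j^1$, and let $A(t)$ be the acceptance probability of $\mathsf D$ under $\prod_jP_j^t$. Let $g_j(z)$ be this probability with the $j$th coordinate set to $z$, minus $A(t)$. Then
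$$A'(t)=\sum_j\big(\mathbb E_{P_j^1}g_j-\mathbb E_{P_j^0}g_j\big).$$

Let $g$ be the positive or the negative part of $g_j$. By sampling the other coordinates, a polynomial-size circuit can accept each $z$ with probability $g(z)\pm1/(kn)$. Its size does not depend on $j$ or $t$. Indistinguishability in both directions gives
$$\big|\mathbb E_{P_j^1}g-\mathbb E_{P_j^0}g\big|\le(e^\varepsilon-1)\min_{c\in\{0,1\}}\mathbb E_{P_j^c}g+\delta+O\Big(\frac1{kn}\Big)\le2\varepsilon\,\mathbb E_{P_j^t}g+\delta+O\Big(\frac1{kn}\Big).$$
Summing over both parts and all $j$,
$$|A'(t)|\le2\varepsilon\sum_j\mathbb E_{P_j^t}|g_j|+2k\delta+O(1/n).$$
By Fact 4.4, $\sum_j\mathbb E_{P_j^t}g_j^2\le1/4$. So the sum on the right is at most $\sqrt k/2$. Integrating over $t$ completes the proof. ∎

### B.2 Proving Proposition 4.3

For $R\subseteq[n]$ let $f_R=\sum_{S\cup T=R}f_{S,T}$. This is the Efron–Stein component of $f$ when each row is treated as one variable. It is a signed sum of conditional expectations of $f$ given sets of rows. Hence it depends on the input only through the joined records $D_i=J(X_i,Y_i)$.

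Fix $i\in R$ and all other rows. Then $f_R$ is a mean-zero function of $D_i$. Its component orthogonal to all functions $u(X_i)+v(Y_i)$ is the sum of those $f_{S,T}$ with $S\cup T=R$ and $i\in S\cap T$. Apply the definition of $\theta$ and average over the other rows:
$$\sum_{S\cup T=R,\ i\in S\cap T}\|f_{S,T}\|^2\ge\theta\,\|f_R\|^2 .$$

If $\theta=1$, this forces $S\cap T=R$ in every non-zero term, which is the second statement. In general, summing over $i\in R$ gives
$$I_f(p)\ge\frac p4\sum_{S\cap T\ne\emptyset}|S\cap T|(1-p)^{|S\cup T|-1}\|f_{S,T}\|^2\ge\frac{\theta p}4\sum_{R\neq\emptyset}|R|(1-p)^{|R|-1}\|f_R\|^2=\frac\theta4\,pV_f'(p).\qquad∎$$
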